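# Learning Belief Networks from the Magnitudes of Independence Tests: What Faithfulness Alone Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence (CI) test may report a yes/no verdict, or it may report the value of a conditional mutual information. Cheng, Bell and Liu argued that the values spare a learner exponentially many tests, but their argument needs a very restrictive assumption on the distribution. This paper determines how large the saving can be when tests are exact and faithfulness is the only assumption on the distribution.

We construct a family of $2^k$ networks on $N=O(k)$ nodes whose members are told apart by $k$ fixed comparisons between values, for every faithful distribution. Any algorithm limited to verdicts needs $\Omega(2^k)$ tests. This exponential saving presupposes that the network is known to belong to the family.

For algorithms that must be correct on all faithful distributions over arbitrary finite alphabets, the largest saving is quasi-polynomial. If such an algorithm uses at most $T\ge2$ values on the distributions faithful to a given network, then $N^{O(\log T)}$ verdicts suffice for that network. On a second constructed family, such an algorithm uses $O(N^3)$ values where $N^{\Omega(\log N)}$ verdicts are necessary.

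## 1 Introduction

A Bayesian belief network represents a joint distribution by a directed acyclic graph (DAG). Many algorithms recover the graph from CI tests, and their cost is usually measured by the number of tests. The tests are of two kinds. A *qualitative* test says whether a conditional independence holds. A *quantitative* test returns the conditional mutual information, so that the results of different tests can be compared.

The central claim of [Cheng et al., 1997] is that this difference separates exponential from polynomial cost. Their algorithm makes $O(N^4)$ quantitative tests, assuming that mutual information grows whenever more paths are opened. This assumption was called monotone DAG-faithfulness in [Cheng et al., 2002]. It is compatible with ordinary faithfulness only on a narrow class of graphs, which $O(N^2)$ qualitative tests can already learn [Chickering and Meek, 2006].

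The underlying question remains. Without an extra assumption on the probabilities, can the values ever save more than a polynomial number of tests? Faithfulness specifies only which values are zero, so one might expect that an adversary could make the nonzero values uninformative. We show that this expectation is false, and we find the limit of the saving.

1. **When the network is known to belong to a given family, the saving can be exponential.** On the family constructed in Section 3, $O(N)$ comparisons replace $2^{\Omega(N)}$ qualitative tests. Each comparison has the form used by Cheng, Bell and Liu: one pair of nodes under two condition-sets.
2. **When the algorithm must be correct on all networks, the saving can still be superpolynomial.** There is such an algorithm that makes $O(N^3)$ quantitative tests on a family requiring $N^{\Omega(\log N)}$ qualitative ones.
3. **In that setting, with unrestricted finite alphabets, the saving is at most quasi-polynomial on every individual network.** The cost is taken in the worst case over the faithful distributions. This bound matches the second result up to the constant in the exponent.

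Section 2 gives the background and the basic comparison. Section 3 presents the networks and the algorithm, and proves the first two results. Section 4 proves the third. Section 5 discusses related work and limitations.

## 2 Qualitative and Quantitative Tests

Each node of a DAG $G$ is a random variable with finitely many values. A path is *active* given a set $C$ if each of its colliders is in $C$ or has a descendant in $C$, and its other nodes are outside $C$. Two sets are *d-connected* given $C$ if an active path joins them, and *d-separated* otherwise. For disjoint sets $A,B,C$, the conditional mutual information is

$$I(A;B\mid C)=H(A\cup C)+H(B\cup C)-H(A\cup B\cup C)-H(C),\tag{1}$$

where $H$ denotes entropy. A distribution is *Markov* to $G$ if (1) vanishes whenever $C$ d-separates $A$ and $B$. It is *faithful* to $G$ if (1) vanishes exactly in those cases. Every DAG has faithful distributions on binary variables [Meek, 1995].

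A quantitative test returns the exact value of (1). A qualitative test reports whether it is zero. A *pair test* is one in which $A$ and $B$ are single nodes. The algorithm of Section 3 uses only pair tests, while all our lower bounds allow arbitrary sets and randomization.

Two DAGs are *equivalent* if they have the same d-separations. An algorithm *identifies* $G$ if it outputs the equivalence class of $G$. It is *universal* if it does so with probability at least $2/3$ for every DAG and every faithful distribution with finite alphabets.

An arc is *reversible* if it is reversed in some equivalent DAG, and *compelled* otherwise. We write $\omega(G)$ for the size of the largest clique of reversible arcs. The *family* of a node consists of the node and its parents, and a node counts among its own ancestors. We use the following known facts.

**(F1)** Nodes $u,w\notin C$ are d-connected given $C$ if and only if there are distinct nodes $u=v_0,\dots,v_n=w$ outside $C$ such that each consecutive pair lies in the family of an ancestor of $\{u,w\}\cup C$ [Lauritzen et al., 1990].

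**(F2)** Two DAGs are equivalent if and only if they have the same adjacencies and the same *v-structures*, that is, triples $p\to v\leftarrow q$ with $p,q$ nonadjacent [Verma and Pearl, 1990].

**(F3)** The reversible arcs form a chordal graph. The nodes of each of its components have the same compelled parents, all outside the component. The equivalent DAGs are obtained by orienting each component without cycles or v-structures [Andersson et al., 1997]. Such an orientation can place any chosen clique first in its component, by maximum cardinality search [Tarjan and Yannakakis, 1984].

**(F4)** If every d-separation of $G$ holds in $G^\circ$, then $G^\circ$ can be transformed into $G$ by a sequence of arc additions and equivalence-preserving arc reversals, passing only through DAGs [Chickering, 2002].

**(F5)** The algorithm GAS identifies every DAG $G$ from any faithful distribution with $N^{O(\omega(G))}$ qualitative tests [Franquesa Monés et al., 2026, Theorem 1].

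The following problem shows what a comparison can do. A set of nodes that contains a separator is at least as informative as the separator itself. This can be observed without knowing where in the set the separator lies.

**Proposition 1** *Let the nodes be a target $a$ and two groups $X^0,X^1$ of $m$ nodes each. Suppose that exactly one group contains neither a parent nor a descendant of $a$. For every faithful distribution, that group has the smaller value of $I(a;X^j)$. A qualitative algorithm that finds it with probability at least $2/3$ needs at least $2^m/6$ tests in the worst case.*

Proof: Let $X^{1-j}$ be that group, and let $S\subseteq X^j$ be the parent set of $a$. Since $I(a;X^{1-j}\mid S)=0$, the chain rule gives

$$I(a;X^j)-I(a;X^{1-j})=I(a;X^j\setminus S\mid S)+I(a;S\mid X^{1-j}).$$

The node $a$ has a child or a parent in $X^j$, so one of the two terms is positive.

For the lower bound, choose $j\in\{0,1\}$ and $S\subseteq X^j$ uniformly. Order the nodes as $S,\ X^{1-j},\ a,\ X^j\setminus S$, and draw all forward arcs except those between $X^{1-j}$ and $a$. Every nonadjacent pair has the nodes of $S$ as common parents and those of $X^j\setminus S$ as common children. A test with condition-set $C$ can therefore report independence only if $C\cap X^j=S$. This holds for two of the $2^{m+1}$ choices.

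Fix the random choices of an algorithm that makes at most $q$ tests, and follow its run when every answer is "dependent". All but $2q$ of the networks produce this run. The success probability is thus at most $1/2+q/2^m$. Q.E.D.

This comparison reveals one bit about the network, but it does not reveal $S$. To identify a whole network, we arrange for many such bits to spell out the hidden separators. The difficulty is to do this without creating an easily found independence that gives the bits away.

## 3 The Construction Algorithm

**Theorem 1** *Let $s\ge1$, let $r\ge2$ be a power of two, and put $k=s\log_2r$. There is a family $\mathcal F(s,r)$ of $2^k$ pairwise inequivalent DAGs on $N=3sr+6(r-1)+2k$ nodes with the following properties.*

*(a) There are $k$ comparisons between pair tests, fixed in advance, that identify every member of the family from every distribution faithful to it.*

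*(b) A qualitative algorithm that identifies every member with probability at least $2/3$ needs at least $(2^{k+1}-3)/9$ tests in the worst case, even if it knows the family.*

*(c) A deterministic universal algorithm makes $O(s\,8^sN^2)$ quantitative pair tests on every distribution faithful to a member.*

For $r=2$ we have $N=8k+6$, and (a) and (b) give an exponential separation. For $s=\lceil\frac14\log_2r\rceil$ we have $N=\Theta(r\log r)$. Then (c) gives $O(N^3)$ tests and (b) gives $N^{\Omega(\log N)}$.

Any $2^k$ inequivalent DAGs can be told apart by $2^k-1$ qualitative tests, since a test on which two candidates disagree eliminates one of them. So, up to a constant factor, $\mathcal F(s,r)$ is as hard for qualitative tests as any family of its size.

### 3.1 The Networks

The members $G_\theta$ are indexed by $\theta=(\theta_1,\dots,\theta_s)\in\mathbb Z_r^s$. Writing each coordinate in binary turns $\theta$ into a string of $k$ bits.

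There are three *blocks*, numbered $j=0,1,2$. Block $j$ contains an *array*

$$X^j=\{x^j_{i,c}:1\le i\le s,\ c\in\mathbb Z_r\}$$

and *spacers* $p^j_\ell,q^j_\ell$ for $1\le\ell<r$. The parameter divides the array into *layers*

$$L^j_\ell=\{x^j_{i,\theta_i+\ell}:1\le i\le s\},\qquad 0\le\ell<r.$$

We order the block as

$$L^j_0,\ \ p^j_1,q^j_1,\ \ L^j_1,\ \ \dots,\ \ p^j_{r-1},q^j_{r-1},\ \ L^j_{r-1},$$

with each layer ordered by $i$. The first layer $S^j=L^j_0$ is the *head* of the block. The rest of the block is its *body* $D^j$.

There are also *probes* $y_1,\dots,y_k$. The *type* of $y_i$ is the $i$th bit of $\theta$. The blocks and probes form the *core*, which we order as

$$S^0,\ S^1,\ S^2,\ \ y_1,\dots,y_k,\ \ D^0,\ D^1,\ D^2.$$

Every two core nodes are joined by a forward arc, with the following exceptions:

- **(E1)** two spacers $p^j_\ell$ and $q^j_\ell$;
- **(E2)** a node of $D^0$ and a node of $D^1$;
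- **(E3)** a probe of type $j$ and a node of $S^{1-j}\cup S^2\cup D^{1-j}$;
- **(E4)** two probes.

Finally, each probe $y_i$ has a child $z_i$ with no other neighbor. We call these nodes *leaves*.

A probe of type $j$ thus has parent set $S^j$, and its proper descendants in the core are $D^j\cup D^2$. It is adjacent to all of block $j$ and to none of block $1-j$. Different values of $\theta$ therefore give different adjacencies, and hence inequivalent DAGs. The learner knows the names of the nodes, but does not know $\theta$.

### 3.2 The Algorithm

The algorithm has three phases. The first produces a draft from comparisons. The other two verify the draft, and are needed only if the true network might lie outside the family.

**Phase I: (Drafting)**

1. For $i=1,\dots,k$, compare $I(y_i;z_i\mid X^0)$ with $I(y_i;z_i\mid X^1)$. Set the $i$th bit of $\theta$ to $0$ if the first value is smaller, and to $1$ otherwise.
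2. Let $G=G_\theta$.

**Phase II: (Checking for missing arcs)**

3. Fix a topological order of $G$. For each nonadjacent pair $u,v$ with $u$ earlier, test $u$ and $v$ given the parents of $v$. If some value is positive, go to step 6.

**Phase III: (Checking for superfluous arcs)**

4. For each node $v$ and each set $J\not\ni v$ such that $J\cup\{v\}$ is a clique of reversible arcs, let $Z$ consist of $J$ and the compelled parents of $v$. For each $u\in Z$, compute $I(u;v\mid Z\setminus\{u\})$. If some value is zero, go to step 6.
5. Return the equivalence class of $G$.
6. Perform all pair tests and return the equivalence class that agrees with them.

As an example, take $s=r=2$ and $\theta=(0,1)$. The head of block $j$ is $\{x^j_{1,0},x^j_{2,1}\}$. Step 1 finds that $X^0$ removes more of the dependence between $y_1$ and $z_1$ than $X^1$ does, and that the opposite holds for $y_2$ and $z_2$. This locates all three heads, although none of the four values is zero.

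### 3.3 Correctness

**Proposition 2** *If the distribution is faithful to $G_\theta$, then Phase I recovers $\theta$.*

Proof: Let $y$ be a probe of type $j$, with leaf $z$. The probe d-separates $z$ from all other nodes. Hence, for either array $X$,

$$I(y;z\mid X)=I(y;z)-I(z;X).\tag{2}$$

The array $X^{1-j}$ contains no descendant of $y$. So the parent set $S^j$ d-separates it from $y$, and therefore from $z$. By the data processing inequality,

$$I(z;X^{1-j})\le I(z;S^j).$$

For any $x\in X^j\setminus S^j$, the path $z\leftarrow y\to x$ is active given $S^j$. Faithfulness gives

$$I(z;X^j)=I(z;S^j)+I(z;X^j\setminus S^j\mid S^j)>I(z;S^j).$$

By (2), $I(y;z\mid X^j)<I(y;z\mid X^{1-j})$. Q.E.D.

This proves Theorem 1(a). Phases II and III follow the membership test of [Zhang et al., 2024]. We include the short argument.

**Proposition 3** *Let the distribution be faithful to an arbitrary DAG $G^\circ$. The algorithm reaches step 5 if and only if the draft $G$ is equivalent to $G^\circ$. In particular, the algorithm is universal.*

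Proof: If the DAGs are equivalent, every test in step 3 is a d-separation, and every test in step 4 concerns adjacent nodes. Both steps are passed.

Conversely, suppose that step 3 is passed. In $G^\circ$, the $G$-parents of each $v$ d-separate $v$ from each of its other predecessors in the chosen order, and so from all of them together. The distribution therefore factorizes according to $G$. By faithfulness, every d-separation of $G$ holds in $G^\circ$.

If the DAGs are inequivalent, the sequence in (F4) contains an addition. Let $u\to v$ be the last arc added, and let $G'$ be the DAG just after this addition. Then $G'$ is equivalent to $G$, and the distribution is Markov to $G'$ without that arc. If $Z$ is the parent set of $v$ in $G'$, it follows that $I(u;v\mid Z\setminus\{u\})=0$. By (F3), step 4 performs this test. Q.E.D.

### 3.4 Complexity Analysis

We first count the tests of the algorithm, and then bound from below the cost of qualitative algorithms.

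**Lemma 1** $\omega(G_\theta)\le3s+5$.

Proof: Let $u$ and $v$ lie in different layers of one block, with $u$ earlier. Let $p,q$ be a pair of spacers between them. By (F2), every equivalent DAG contains $p\to v\leftarrow q$ and does not contain $p\to u\leftarrow q$. So it contains $u\to p$ or $u\to q$, and acyclicity forces $u\to v$. A clique of reversible arcs thus meets at most one layer of each block.

Two spacers of one block are either nonadjacent or joined by an arc of a v-structure. Probes are pairwise nonadjacent, and so are leaves. The clique therefore has at most $3s$ array nodes, three spacers, one probe and one leaf. Q.E.D.

Phase I makes $2k$ tests, and Phase II makes fewer than $N^2$. A chordal graph with clique number $\omega$ has at most $N2^{\omega-1}$ nonempty cliques, as one sees by assigning each clique to its first node in a perfect elimination order. Phase III therefore makes at most $\omega2^{\omega-1}N^2$ tests. Together with Lemma 1 and Propositions 2 and 3, this proves Theorem 1(c).

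**Definition 1** A set $C$ is a *key* for $\theta$ if

$$C\cap X^j=L^j_0\cup\dots\cup L^j_{\ell-1}$$

for some block $j$ and some $1\le\ell<r$.

In row $i$ of the array, such an intersection is a nonempty proper cyclic interval beginning at $\theta_i$. It determines $\theta$. Hence every set is a key for at most three values of $\theta$.

**Lemma 2** *If $C$ is not a key for $\theta$, then every two core nodes outside $C$ are d-connected given $C$ in $G_\theta$, by a path within the core.*

Proof: For each $j$ we have $C\cap X^j\ne S^j$. Choose $g_j\in X^j$ that is either a head node outside $C$ or a body node in $C$. Adjacent nodes are always d-connected, so only the four exceptions need attention.

*(E1)* Since $C$ is not a key, either an array node before the two spacers is outside $C$, or one after them is in $C$. This common parent or common child gives an active path.

*(E2)* For $u\in D^0$ and $v\in D^1$, the path through $g_2$ is either $u\leftarrow g_2\to v$ or $u\to g_2\leftarrow v$. It is active in both cases.

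*(E3)* Let $y$ have type $j$. For $v\in S^{1-j}\cup S^2$, consider the path $y,g_j,v$. If $g_j$ is in the head, it is a parent of $y$ and so a non-collider. If it is in the body, it is a collider. The path is active in both cases.

For $v\in D^{1-j}$, use

- $y\leftarrow g_j\to v$ if $g_j$ is in the head;
- $y\to g_2\leftarrow v$ if $g_2$ is in the body;
- $y\to g_j\leftarrow g_2\to v$ otherwise.

*(E4)* Two probes of type $j$ are joined by an active path through $g_j$. Now let $y$ have type $0$ and $y'$ type $1$. If $g_0$ or $g_1$ is in a head, these two nodes are adjacent. On the path $y,g_0,g_1,y'$, the head nodes are non-colliders and a body node, if present, is a collider. So this path is active. If both $g_0$ and $g_1$ are in bodies, use

$$y\to g_2\leftarrow y'\qquad\text{or}\qquad y\to g_0\leftarrow g_2\to g_1\leftarrow y',$$

according as $g_2$ is in the body or the head. Q.E.D.

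**Proposition 4** *For a uniformly random $\theta$, a qualitative algorithm that makes at most $q$ tests identifies $G_\theta$ with probability at most $(3q+1)/2^k$.*

Proof: Call a node outside $C$ *screened* if it is a leaf whose parents all lie in $C$. A screened node is d-separated from every other node.

Suppose that $C$ is not a key for $\theta$. Then every two unscreened nodes outside $C$ are d-connected. Indeed, from an unscreened leaf we first step to a parent outside $C$, and then apply Lemma 2 if necessary. So the answer to a test of $A$ and $B$ given $C$ is "dependent" exactly when both sets contain an unscreened node. This rule does not involve $\theta$.

Fix the algorithm's random choices, and answer its first $q$ tests by this rule. The condition-sets used are keys for at most $3q$ values of $\theta$. For all other values, the real run is the same as this one, and its output is correct for at most one of them. Averaging over the random choices completes the proof. Q.E.D.

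This proves Theorem 1(b).

**Remark.** The separation survives if the node names are hidden, at the cost of $O(\log^2N)$ more nodes and $O(N^2)$ more tests. Label the $n$ core nodes by distinct binary words of length $\lceil\log_2n\rceil$, including two complementary pairs. For each position $b\ge1$, add $b$ leaves whose parents are the core nodes with a $1$ in that position. Different positions give different parent sets, because the word length is minimal. The proofs above are unchanged.

Now join two nodes if they are dependent given all the others. By (F1), the core becomes a clique, since it is the family of its last node, and each leaf is joined exactly to its parents. Core nodes have degree at least $n-1$, the new leaves have degrees between $2$ and $n-2$, and the $z_i$ have degree $1$. The leaves for position $b$ form a group of exactly $b$ nodes with equal neighborhoods. All the labels can therefore be read off before Phase I.

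## 4 Results on Arbitrary Networks

The verification in Section 3 takes a number of tests exponential in $\omega(G)$. We now show that a universal algorithm cannot avoid this cost on any network, however it uses the values.

**Theorem 2** *Let $G$ be any DAG with $\omega=\omega(G)\ge4$. There is a distribution with finite alphabets, faithful to $G$, on which every universal algorithm makes at least*

$$\frac1{12}\binom{\omega-2}{\lfloor\omega/2\rfloor-1}\ \ge\ \frac{2^\omega}{48\,\omega}$$

*quantitative tests in expectation. This holds even if the algorithm is told the alphabets and may also ask for joint entropies.*

Let $K$ be a clique of reversible arcs with $\omega$ nodes. By (F3), we may replace $G$ by an equivalent DAG in which all nodes of $K$ have the same set $\Pi$ of parents outside $K$. No node of $\Pi$ is a descendant of $K$. A distribution is Markov to $G$ exactly when it can be generated by drawing $K$ jointly given $\Pi$, and every other node given its parents. The order within $K$ is immaterial.

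Fix distinct $a,b\in K$, and put $R=K\setminus\{a,b\}$ and $m=\lfloor\omega/2\rfloor-1\ge1$. In this section, $S$ and $S'$ range over the $m$-element subsets of $R$. Obtain $G_S$ by ordering $K$ as $S,\ a,\ b,\ R\setminus S$ and deleting the arc $a\to b$. This DAG is not equivalent to $G$. A distribution is Markov to $G_S$ exactly when it is Markov to $G$ and

$$I(a;b\mid S\cup\Pi)=0.\tag{3}$$

**Definition 2** A *matched system* consists of a distribution $P$ Markov to $G$ and, for each $S$, a distribution $P_S$ Markov to $G_S$, all on the same finite alphabets, such that

$$H_{P_S}(A)=H_P(A)\qquad\text{whenever }A\cap R\ne S.\tag{4}$$

**Lemma 3** *Let $G^*$ be $G$ or one of the graphs $G_S$, and let $u,w$ be d-connected given $C$ in $G^*$. There is a matched system whose member for $G^*$ has $I(u;w\mid C)>0$.*

Proof: Let $W$ be the set of ancestors of $\{u,w\}\cup C$ in $G^*$. Take a sequence $u=v_0,\dots,v_n=w$ as in (F1), and let $f_i\in W$ have both $v_{i-1}$ and $v_i$ in its family. Fix a finite field $\mathbb F$ with more than $2^\omega$ elements. Each node will *hold* a list of elements of $\mathbb F$, and this list is its value.

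Suppose that $v_{i-1}$ and $v_i$ hold $\xi_{i-1}$ and $\xi_i$. To *wire* step $i$, let $f_i$ hold the difference $\xi_i-\xi_{i-1}$, and copy it along a directed path of $G^*$ to a node of $\{u,w\}\cup C$. If any node of $K$ holds this difference, give it to every node of $K$ and call it *shared*. A shared difference is either computed inside $K$ or received from $\Pi$. So wiring respects the way of generating a distribution Markov to $G$ described above.

We use the following criterion for dependence. Let $E$ be a list of elements, each held by a node of $\{u,w\}\cup C$, that includes everything held by $C$. If $u$ and $w$ are independent given $C$, then they remain so after conditioning on a function of $u$ and a function of $w$. Hence

$$I(\xi_0;\xi_n\mid E)>0\quad\Longrightarrow\quad I(u;w\mid C)>0.\tag{5}$$

*Case 1: the sequence omits $a$ or $b$, or else $G^*=G_S$ and $C\cap R=W\cap R=S$.*

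Let each $v_i$ draw an independent uniform $\xi_i$, and wire all the steps. Given all the differences, $\xi_0$ is uniform and determines $\xi_n$. So (5) applies. We use this one distribution for every member of the system. Then (4) is trivial, and it remains to check (3) for every $S'$.

If the sequence omits $a$ or $b$, that node holds only shared differences. These are also held by the nonempty set $S'$, so (3) holds.

Otherwise the sequence contains $a$ and $b$, and it avoids $R$. Write $\xi_a,\xi_b$ for their elements, which are independent given $\Pi$. In $G_S$, no node of $K\cap W$ has both $a$ and $b$ in its family. Each shared difference is therefore a function of $(\Pi,\xi_a)$ or of $(\Pi,\xi_b)$. The set $S'$ holds exactly these differences. Conditioning on them and on $\Pi$ leaves $\xi_a$ and $\xi_b$ independent, which gives (3).

*Case 2: all other situations.*

The sequence contains both $a$ and $b$. After exchanging $u$ and $w$ if necessary, $a$ comes first. Put $Z=C\cap R$, with one exception. If $G^*=G_S$ and $C\cap R=S$, then $W$ meets $R\setminus S$. In this event let $t$ be the last node of $W\cap R$ in the order of $G_S$, and put $Z=S\cup\{t\}$. Thus $Z\ne S$ whenever $G^*=G_S$.

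Evaluate a uniformly random polynomial of degree at most $|Z|$ at distinct points of $\mathbb F$, one for each $v\in K$. Let $v$ hold the result $\eta_v$. Regarded as linear forms in the coefficients, the elements $\eta_J$ for $J\subseteq K$ have rank

$$\min(|J|,|Z|+1).\tag{6}$$

In the exceptional event, also copy $\eta_t$ along a directed path to $\{u,w\}\cup C$. By the choice of $t$, no other node of $K\cup\Pi$ lies on this path.

Discard the part of the sequence between $a$ and $b$. On the two remaining parts, put $\xi_a=\eta_a$ and $\xi_b=\eta_b$, let the other $\xi_i$ be fresh and uniform, and wire every step. This defines $P$.

If $|Z|\ne m$, put $P_{S'}=P$ for every $S'$. If $|Z|=m$, define $P_{S'}$ by the same construction, but replace $\eta_a$ by a linear combination of $\eta_{S'}$ that lies outside the span of $\eta_J$ for every other $m$-element set $J\subseteq K\setminus\{a\}$. Such a combination exists, because these spans cut out fewer than $|\mathbb F|$ proper subspaces of the span of $\eta_{S'}$. Every $(m+1)$-element set other than $S'\cup\{a\}$ remains a basis. So (6) remains true except at $J=S'\cup\{a\}$, whose rank drops to $m$.

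We next describe the information held by a set $A$ of nodes. Treat the $\eta_v$ temporarily as independent symbols, and divide all the symbols into groups:

- $\eta_a$ with the fresh elements on the part from $u$ to $a$;
- $\eta_b$ with the fresh elements on the part from $b$ to $w$;
- each other $\eta_v$ by itself.

Every held element is a linear form in a single group. Hence the span of the elements held by $A$ meets the span of $\eta_K$ in the span of $\eta_{\kappa(A)}$, for some $\kappa(A)\subseteq K$. Extend $\eta_{\kappa(A)}$ to a basis of the former span by $d(A)$ further forms. These are linearly independent modulo $\eta_K$, so they are jointly uniform and independent of $\eta_K$, whatever its distribution. In every member of the system, therefore,

$$H(A)=H(\eta_{\kappa(A)})+d(A)\log|\mathbb F|,\tag{7}$$

with the same $\kappa(A)$ and $d(A)$. Moreover, $\kappa(A)\cap R=A\cap R$, except that $t$ is added when $A$ holds a copy of $\eta_t$.

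To check (4), we may assume $|Z|=m$, so that the exceptional event does not occur. By (7), the entropy of $A$ can change in $P_{S'}$ only if $\kappa(A)=S'\cup\{a\}$. This implies $A\cap R=S'$.

To check (3), note that $S'$ holds the shared differences. Apart from these, $a$ and $b$ hold only $\eta_a$ and $\eta_b$. So

$$I(a;b\mid S'\cup\Pi)=I(\eta_a;\eta_b\mid\eta_\kappa),\qquad S'\subseteq\kappa=\kappa(S'\cup\Pi)\subseteq S'\cup\{a,b\}.$$

This is zero if $\kappa$ contains $a$ or $b$. Suppose that $\kappa=S'$. If $|Z|\le m$, then $\eta_{S'}$ determines $\eta_a$ in $P_{S'}$. If $|Z|>m$, then the elements of $\eta_{S'\cup\{a,b\}}$ are independent by (6). The value is zero in both cases.

Finally, let $E$ consist of all the differences and $\eta_Z$. The differences are independent of $\eta_K$, and they determine $\xi_0-\eta_a$ and $\xi_n-\eta_b$. In the member for $G^*$, formula (6) holds at $Z$, $Z\cup\{a\}$, $Z\cup\{b\}$ and $Z\cup\{a,b\}$. Thus

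$$I(\xi_0;\xi_n\mid E)=I(\eta_a;\eta_b\mid\eta_Z)=\log|\mathbb F|>0,$$

and (5) applies. Q.E.D.

**Proposition 5** *There is a matched system in which $P$ is faithful to $G$ and every $P_S$ is faithful to $G_S$.*

Proof: Take one system from Lemma 3 for each of the finitely many choices of $G^*,u,w,C$. Combine them independently, letting each node hold the tuple of its values. The Markov properties are preserved and entropies add, so the result is a matched system. Conditional mutual informations also add and are nonnegative. Hence, in each member, every d-connected pair of nodes is dependent. The same then holds for d-connected sets. Q.E.D.

Proof of Theorem 2: Use the system of Proposition 5. By (1) and (4), a single test distinguishes $P$ from $P_S$ for at most four sets $S$.

Run a universal algorithm on $P$ and on $P_S$ with the same random choices. It outputs the class of $G$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. The runs agree until a distinguishing test is made. So for every $S$, the run on $P$ makes such a test with probability at least $1/3$. If $T$ is its expected number of tests, summing over $S$ gives $4T\ge\frac13\binom{\omega-2}{m}$. Q.E.D.

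**Corollary 1** *Suppose that a universal algorithm makes at most $T\ge2$ quantitative tests in expectation on every distribution faithful to $G$. Then the qualitative algorithm GAS identifies $G$ with $N^{O(\log T)}$ tests. In general the exponent cannot be improved beyond a constant factor, by GAS or any other qualitative algorithm.*

Proof: Theorem 2 gives $\omega(G)=O(\log T)$, and (F5) gives the upper bound. For tightness, take $\mathcal F(s,r)$ with $\log_2r\le s\le r$. Then $N=O(r^2)$ and $N=2^{O(s)}$. Theorem 1(c) gives $T=2^{O(s)}$, while Theorem 1(b) requires $\Omega(r^s)=N^{\Omega(\log T)}$ qualitative tests. Q.E.D.

| Setting | Quantitative tests | Qualitative tests |
|---|---|---|
| The two groups of Proposition 1 | one comparison | at least $2^{(N-1)/2}/6$ |
| Network known to lie in $\mathcal F(k,2)$ | $(N-6)/8$ comparisons | $\Theta(2^{N/8})$ |
| Universal algorithm on $\mathcal F(\lceil\frac14\log_2r\rceil,r)$ | $O(N^3)$ | $N^{\Theta(\log N)}$ |
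| Universal algorithm on any one network | $T$ | at most $N^{O(\log T)}$ |

Table 1. Numbers of tests, in the worst case over faithful distributions.

## 5 Discussion

Comparisons of mutual information have been used to learn structure since [Chow and Liu, 1968], but trees can also be learned with polynomially many qualitative tests. The polynomial bounds of [Cheng et al., 1997; Cheng et al., 2002] rest on monotonicity assumptions, and those of [Gao and Aragam, 2021] rest on inequalities assumed between conditional entropies. Comparisons that follow from the graph itself were studied for Gaussian variables in [Chaudhuri, 2014], without bounds on the number of tests. We know of no earlier superpolynomial separation between the two kinds of test for discrete networks under faithfulness alone.

The closest bounds concern qualitative tests. Verifying an equivalence class takes a number of them exponential in $\omega(G)$ [Zhang et al., 2024], and learning it takes at most $N^{O(\omega(G))}$ [Franquesa Monés et al., 2026]. The device of hiding a missing arc inside a clique comes from that work. Theorem 2 extends its lower bound to exact values, for every DAG. Theorem 1 shows that such an extension is not automatic, since the qualitative lower bound for $\mathcal F(s,r)$ fails for quantitative tests. The NP-hardness result of [Chickering et al., 2004] also allows an information oracle, but it concerns running time, and distributions that need not be faithful to a DAG on the observed nodes.

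Several other ideas are borrowed. Encoding the location of a hidden witness in bits that only the stronger kind of query can read resembles the cheat sheets of [Aaronson et al., 2016]. The random polynomial in Lemma 3 is the scheme of [Shamir, 1979]. Changing the rank of a single set is a standard step in matroid oracle lower bounds [Jensen and Korte, 1982]. Obtaining faithfulness from independent products follows [Geiger and Pearl, 1993].

Our results have three limitations. First, the families of Theorem 1 are constructed for the purpose. They do not yield a polynomial algorithm for all networks, and Theorem 2 shows that none exists for unrestricted finite alphabets. Second, we count exact tests. Our comparisons use large condition-sets and faithfulness gives no lower bound on their margins, so nothing follows about sample size. Third, the distributions in Theorem 2 have large alphabets and zero probabilities. We leave open whether that theorem holds for every DAG with strictly positive binary distributions. Theorem 1 holds for these distributions as well.
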